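# STABILITY OF GMRES TRUST REGION PATHS FOR COMPLEX SECTORIAL MATRICES: THE CRITICAL ANGLE π/3

Claude

*Autonomous unpublished manuscript*

An inexact trust region method takes its step from the polygon through the iterates of a linear solver. We study how this polygon depends on the data when the solver is GMRES and the numerical range of the matrix lies in a sector of half-angle $\alpha<\pi/2$. Let $\kappa$ be the condition number. If $\alpha<\pi/3$, relative perturbations of size $\varepsilon/\kappa$ move the whole path by a relative amount $O((\log 1/\varepsilon)^{-\gamma})$ in the energy norm, for every positive $\gamma<(1-3\alpha/\pi)/2$. The constant depends only on $\alpha$ and $\gamma$. For complex matrices and $\alpha>0$, this limiting exponent cannot be raised. If $\alpha>\pi/3$, there are complex examples in which perturbations exponentially small in a power of $\kappa$ move the path by a fixed relative amount.

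## 1. INTRODUCTION

A trust region method for minimizing $\frac12\|f(x)\|^2$ seeks a step $d$, of norm at most $\Delta$, which makes $\|Ad-b\|$ small. Here $A$ is the Jacobian matrix and $b=-f(x)$. For large problems the step is usually found as follows.

**Algorithm 1.1.**

*Step 1:* Set $d_0:=0$ and $k:=1$.

*Step 2:* Obtain $d_k$ from an iterative linear solver.

*Step 3:* If the segment $[d_{k-1},d_k]$ leaves the trust region, return the exit point. If $d_k$ is accurate enough, return $d_k$. Otherwise increase $k$ and go to Step 2.

The polygon through $d_0,d_1,\dots$ is the *trust region path*. Steihaug [16] proved for conjugate gradients, and Lukšan [11] for LSQR, that the model decreases and the norm increases along it. Lukšan preferred LSQR for its numerical stability, but his analysis assumes exact computation. This leaves a question about the path itself. The exit point in Step 3 depends on the curve and not on the numbering of its vertices. Is the curve a stable function of $A$ and $b$?

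We treat this question for square nonsymmetric Jacobians and GMRES [13], which was used inside trust region methods in [3]. Thus $d_k$ minimizes $\|Ad-b\|$ over $\operatorname{span}\{b,\dots,A^{k-1}b\}$. Write $\langle x,y\rangle=y^*x$. We call $A\in\mathbb C^{n\times n}$ *sectorial with angle* $\alpha<\pi/2$ if

$$\langle Ax,x\rangle\ne0,\qquad |\arg\langle Ax,x\rangle|\le\alpha\qquad(x\neq0).$$

Steps are measured in the energy norm $\|d\|_A=(\operatorname{Re}\langle Ad,d\rangle)^{1/2}$. This norm corresponds to the one in [11]. Indeed, for a matrix $B$ of full row rank the LSQR iterates are $B^*y_k$, where $y_k$ are the GMRES iterates for $BB^*y=b$, and $\|B^*y\|=\|y\|_{BB^*}$.

Let $\kappa=\|A\|\,\|A^{-1}\|$. We prove the following.

**(A)** For every $\alpha<\pi/2$, the energy norm increases along the path up to the factor $\cos\alpha$ (Theorem 2.1).

**(B)** If $\alpha<\pi/3$ and $0<\gamma<(1-3\alpha/\pi)/2$, relative perturbations of $A$ and $b$ of size $\varepsilon/\kappa$, with $\varepsilon$ small, move each point $d$ of the path by at most $C(\log1/\varepsilon)^{-\gamma}\|d\|_A$. The constant is independent of $n$, $\kappa$ and the number of iterations (Theorem 3.1, Corollary 3.1).

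**(C)** For complex matrices and $0<\alpha\le\pi/3$, no exponent above $(1-3\alpha/\pi)/2$ is possible in (B). For complex matrices and $\alpha>\pi/3$, no uniform bound tending to zero with $\varepsilon$ is possible (Theorem 4.1).

So below $\pi/3$, data with $\log_2\kappa+O(1)$ correct bits determine the path to any fixed relative accuracy. Above $\pi/3$, the number of bits needed can be a positive power of $\kappa$.

Earlier perturbation results concern other quantities. Condition numbers of a Krylov subspace of fixed dimension are derived in [4], and residual norms of perturbed GMRES are bounded in [14]. For Hermitian matrices, Greenbaum [9] and Chen [5] interpret rounded Lanczos recurrences as exact ones for a nearby larger problem. Gergelits and Strakoš [8] observed experimentally that computed conjugate gradient iterates follow the exact trajectory with a delay.

The Hermitian case belongs to the theory of Krein strings, where qualitative continuity is classical [10]. Our contribution is the non-Hermitian case, in which that theory is unavailable. The use of two entire functions that cannot be large at the same point comes from the proof of the ordering theorem of de Branges [6]. That theorem was extended to some spaces with complex spectra in [1], [2]. We know of no earlier uniform stability theorem for paths of nonnormal matrices, nor of the threshold $\pi/3$.

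Statements (A) and (B) also cover real matrices. The critical angle for real data, and whether some slower modulus exists at $\alpha=\pi/3$, remain open. The constants are not computed.

## 2. SECTORIAL MATRICES AND MINIMAL RESIDUAL PATHS

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

Let $A$ be sectorial with angle $\alpha$, and put $T=A^{-1}$, $H=(A+A^*)/2$ and $J=(T+T^*)/2$. Then $T$ is sectorial with the same angle. Also $A=H^{1/2}(I+i\Theta)H^{1/2}$, with $\Theta$ Hermitian and $\|\Theta\|\le\tan\alpha$. Hence

$$|\langle Ax,y\rangle|\le\|x\|_A\|y\|_A/\cos\alpha,\qquad \cos^2\alpha\,H^{-1}\le J\le H^{-1}.\tag{2.1}$$

For $\rho>0$ we define

$$|x|^2=\langle Jx,x\rangle,\qquad [x]_\rho^2=\langle(I+\rho J)^{-1}x,x\rangle,\qquad S(w)=(I-wT)^{-1}.$$

Note that $\|d\|_A=|Ad|$.

**Lemma 2.1.** Let $|\arg w|\ge\beta>\alpha$, $\rho=|w|>0$, $S=S(w)$ and $u\geq 0$. With constants depending only on $\alpha$ and $\beta$,

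$$\|Sx\|^2+\rho|Sx|^2\asymp[x]_\rho^2\asymp\|S^*x\|^2+\rho|S^*x|^2,\tag{2.2}$$

$$|\langle Sx,y\rangle|\le C[x]_\rho[y]_\rho,\qquad |u+\langle Sx,x\rangle|\asymp u+[x]_\rho^2,\tag{2.3}$$

$$\|x-Sx\|^2+\rho|x-Sx|^2\le C\rho|x|^2,\qquad |\langle x-Sx,y\rangle|\le C\rho^{1/2}|x|\,[y]_\rho.\tag{2.4}$$

If $Z=I-S(-\rho)$, then

$$\max(\|Zx\|^2,\|Z^*x\|^2)\le\|x\|^2-c[x]_\rho^2.\tag{2.5}$$

*Proof.* Put $z=Sx$, so that $\langle x,z\rangle=\|z\|^2-w\langle Tz,z\rangle$. The number $-w\langle Tz,z\rangle$ has modulus comparable to $\rho|z|^2$, and its argument is at most $\pi-(\beta-\alpha)$ in absolute value. Therefore

$$|u+\langle x,z\rangle|\asymp u+\|z\|^2+\rho|z|^2.$$

The norm $[\cdot]_\rho$ is dual to $(\|\cdot\|^2+\rho|\cdot|^2)^{1/2}$, so $\|z\|^2+\rho|z|^2\le C[x]_\rho^2$. By (2.1) applied to $T$, we have $[Ty]_\rho\le C\rho^{-1/2}|y|$. Since $x=z-wTz$, this gives the reverse inequality. The same argument applies to $S^*$, and (2.2) and (2.3) follow.

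The identity $x-Sx=-wSTx$ gives (2.4). For $w=-\rho$ we have $\|Sx\|^2\le\operatorname{Re}\langle Sx,x\rangle\asymp[x]_\rho^2$, and likewise for $S^*$. This gives (2.5). □

Let $M_k=\operatorname{span}\{Ab,\dots,A^kb\}$. The residual $r_k=b-Ad_k$ is the projection of $b$ onto $M_k^\perp$. With a point $d\in[d_{k-1},d_k]$ we associate

$$v=Ad,\qquad r=b-v=R(A)b,\qquad t=\langle b,r\rangle,$$

where $\deg R\le k$ and $R(0)=1$. At the vertices $t=\|r\|^2$, and between them $t\geq\|r\|^2$ by convexity. The number $t$ decreases from $\|b\|^2$ to $0$ and determines the point. We write $d(\tau)$ for the point with $t=\tau\|b\|^2$. Put

$$\chi(w)=\langle S(w)b,r\rangle,\qquad G(w)=t-\|r\|^2+\langle S(w)r,r\rangle,$$

$$g(\rho)=t-\|r\|^2+[r]_\rho^2,\qquad Y(w)=R(w)S(w)b-S(w)r.$$

The function $g(\rho)$ is nonincreasing, and $\rho g(\rho)$ is nondecreasing.

**Lemma 2.2.** Let $t>0$. Then $Y$ is a vector polynomial, $\langle Y(w),r\rangle$ is constant, and

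$$Y(0)=v,\qquad Y'(0)=R'(0)b+d\in M_{k-1},\qquad R\chi=G.\tag{2.6}$$

For $w$ as in Lemma 2.1,

$$|G(w)|\asymp g(\rho),\qquad |\chi(w)|\le C\big(g(\rho)+\rho|v|^2\big).\tag{2.7}$$

All zeros of $R$ lie in the sector $|\arg w|\le\alpha$.

*Proof.* We have $Y(w)=p_w(A)b$ with $p_w(z)=z(R(w)-R(z))/(z-w)$. The coefficient of $z^k$ in $p_w$ does not depend on $w$. Thus $Y(w)-Y(0)$ lies in $M_{k-1}$, which is orthogonal to $r$. Hence $\langle Y(w),r\rangle=\langle v,r\rangle=t-\|r\|^2$, and (2.6) follows.

Since $\chi-G=-\langle v-Sv,r\rangle$, (2.7) follows from (2.3) and (2.4). Finally, $R\chi=G$ does not vanish when $|\arg w|>\alpha$. □

**Theorem 2.1.** Let $A$ be sectorial with angle $\alpha<\pi/2$, and let $d$ precede $d'$ on the path. Then $\|b-Ad'\|\le\|b-Ad\|$ and $\|d'\|_A\ge\cos\alpha\,\|d\|_A$.

*Proof.* On each segment the residual norm is convex and is smallest at the final point. This proves the first assertion.

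For the second we may assume $t>0$. Let $r'$ and $t'$ belong to $d'$. Both $r$ and $r'$ are orthogonal to $Y'(0)$, so

$$\langle d,A(d'-d)\rangle=\langle d,r-r'\rangle=-R'(0)(t-t').$$

The number $-R'(0)$ is the sum of the reciprocal zeros of $R$, so its real part is nonnegative. Therefore $\|d\|_A^2\le\operatorname{Re}\langle d,Ad'\rangle$, and (2.1) completes the proof. □

## 3. STABILITY BELOW THE CRITICAL ANGLE

Fix $\alpha<\pi/3$ and $0<\gamma<(1-3\alpha/\pi)/2$. Constants in this section depend only on $\alpha$ and $\gamma$. Define $\beta\in(\alpha,\pi/3)$ by $2\gamma=1-3\beta/\pi$, and put

$$p=\frac{\pi}{2\pi-2\beta},\qquad q=\frac{\pi}{\pi+\beta},\qquad\text{so that}\qquad \frac1p-\frac1q=2\gamma.$$

We shall attach two polynomials to a pair of corresponding points. Both have growth of order at most $p$. If the points are distant, one of them is forced to have growth of the larger order $q$.

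Let $A$ be sectorial with angle $\alpha$, and let

$$|\langle(A-\tilde A)x,y\rangle|\le\varepsilon\|x\|_A\|y\|_A\qquad\text{for all }x,y,\tag{3.1}$$

where $L=\log(1/\varepsilon)$ is large. A tilde marks quantities belonging to $(\tilde A,b)$. Choose $\alpha<\alpha_1<\beta_1<\beta$, and let $\Omega=\{w\ne0:|\arg w|\ge\beta_1\}$.

The matrix $\tilde A$ is sectorial with angle $\alpha_1$. Inverting $I+i\Theta+O(\varepsilon)$ and using (2.1), we get

$$\|H^{1/2}(T-\tilde T)H^{1/2}\|\le2\varepsilon,\qquad |\langle(T-\tilde T)x,y\rangle|\le C\varepsilon|x|\,|y|.\tag{3.2}$$

Thus the norms of the two problems are equivalent, and we use $|\cdot|$ and $[\cdot]_\rho$ for both. In the estimates below, the two problems play symmetric roles.

Take points $d$ and $\tilde d$ with the same $t\in(0,\|b\|^2)$, and put

$$N=|v|^2+|\tilde v|^2,\qquad E(\rho)=g(\rho)+\tilde g(\rho).$$

Our aim is

$$|r-\tilde r|^2\le CL^{-2\gamma}N,\tag{3.3}$$

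so we may suppose $|r-\tilde r|^2\ge N/L$.

Let $K_1\ge2$ be a constant to be fixed later. The equation $K_1E(\rho)=\rho|r-\tilde r|^2$ has a positive root. Multiplying both matrices by one positive number, and $b$ by another, we can therefore arrange that

$$E(1)=1,\qquad |r-\tilde r|^2=K_1,\qquad 1\le N\le K_1L.\tag{3.4}$$

Then $E(\rho)$ lies between $1$ and $1/\rho$. The constants in the next two lemmas do not depend on $K_1$, although the required size of $L$ does.

Let $w\in\Omega$ and $\rho=|w|$. We have $S-\tilde S=w\tilde S(T-\tilde T)S$. Also $\rho^{1/2}|Sb|\le C([r]_\rho+\rho^{1/2}|v|)$ by (2.2) and (2.4). Hence

$$|\langle(S-\tilde S)b,r\rangle|+|\langle(S-\tilde S)b,\tilde r\rangle|\le C\varepsilon\big(E(\rho)+\rho N\big).\tag{3.5}$$

The two polynomials are

$$h(w)=\langle Y(w),\tilde r\rangle,\qquad \tilde h(w)=\langle\tilde Y(w),r\rangle.$$

**Lemma 3.1.** Let $\mu=c_1/N$ with a sufficiently small constant $c_1$. Then, for all complex $w$,

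$$|R(w)|+|\tilde R(w)|+|wh(w)|+|w\tilde h(w)|\le C\exp(C|w/\mu|^p).$$

*Proof.* We first bound $\chi(-\mu)$ and $\tilde\chi(-\mu)$ from below. By symmetry, assume $g(\mu)\ge E(\mu)/2$. Put $Z=I-S(-\mu)$ and $z=Zb=Zr+Zv$. Lemma 2.1 gives

$$\|z\|^2\le\|r\|^2-c[r]_\mu^2+C(\mu N)^{1/2}[r]_\mu+C\mu N.$$

Since $\mu N=c_1\le c_1E(\mu)$, it follows that $t-\|z\|^2\ge cE(\mu)$. For $x=r$ and for $x=\tilde r$ we have $\|x\|^2\le t$, so

$$\operatorname{Re}\langle S(-\mu)b,x\rangle=t-\operatorname{Re}\langle z,x\rangle\ge\tfrac12(t-\|z\|^2).$$

Together with (3.5), this shows that $|\chi(-\mu)|$ and $|\tilde\chi(-\mu)|$ are both at least $cE(\mu)$.

Let $m(w)=(\mu-w)^2/(\mu w)$. On $\Omega$ we have $|m|\asymp\mu/\rho+\rho/\mu$, and Lemma 2.2 gives $0<|\chi|\le CE(\mu)|m|$. Hence, for a suitable $C$,

$$U=\log\big(CE(\mu)|m|/|\chi|\big)$$

is positive and harmonic in $|\arg w|>\beta$, and $U(-\mu)$ is bounded by a constant. The map $w\mapsto(-w/\mu)^p$ takes this sector onto the right half-plane. Harnack's inequality gives $U(-\rho)\le C(\rho/\mu)^p$ for $\rho\ge\mu$. As $R=G/\chi$, we obtain $\log|R(-\rho)|\le C(\rho/\mu)^p$ for these $\rho$.

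Each zero $\lambda$ of $R$ has $|\arg\lambda|\le\pi/3$, so $1+\rho/|\lambda|\le|1+2\rho/\lambda|$. Therefore $|R(w)|\le|R(-2|w|)|$. With the maximum principle in $|w|\le\mu$, this proves the bound for $R$. The proof for $\tilde R$ is the same.

On $\Omega$ we have $|h|\le C(1+|R|)(E(\rho)+\rho N)$, which gives the bound for $wh$ there. In the sector $|\arg w|<\beta_1$, apply the maximum principle to $wh(w)\exp(-C'(w/\mu)^p)$ with $C'$ large. This function is bounded by a constant on the boundary and tends to zero at infinity. The same argument applies to $\tilde h$. □

Put $\Lambda=\mu(c_2L)^{1/p}$, where $c_2\le 1$ is so small that $|R|+|\tilde R|\le Ce^{L/2}$ on $|w|\le2\Lambda$. Note that $\Lambda\le L^2$. Let

$$V(\rho)=\max_{|w|\le\rho}|\tilde h(w)-\tilde h(0)|.$$

**Lemma 3.2.** There are constants $K\geq1$ and $c_3>0$ such that, whenever $1\le\rho=|w|\le\Lambda$ and $|\arg w|\ge\beta$,

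(a) $\min(|h(w)|,|\tilde h(w)|)\le KE(\rho)$;

(b) if $V(2\rho)\le c_3E(\rho)$, then $|h(w)|\le KE(\rho)$.

*Proof.* Put $a=R\tilde\chi$ and $\tilde a=\tilde R\chi$. Then $a\tilde a=G\tilde G$, so on $\Omega$ neither factor vanishes and $|a\tilde a|\le CE(\rho)^2$. For $w\in\Omega$ with $\frac12\le|w|\le2\Lambda$, (3.5) gives

$$h=a-\langle Sr,\tilde r\rangle+o(E(|w|)),\qquad \tilde h=\tilde a-\langle\tilde S\tilde r,r\rangle+o(E(|w|)),\tag{3.6}$$

uniformly as $L\to\infty$. Indeed, the errors are at most $e^{-L/2}$ times a polynomial in $L$, while $E(|w|)\ge1/(2L^2)$. The two inner products are $O(E(|w|))$, so (a) follows.

For (b), consider

$$F(w)=\tilde h(0)+\langle\tilde S(w)\tilde r,r\rangle=t-\langle(I-\tilde S(w))\tilde r,r\rangle.$$

With $Z=I-\tilde S(-\rho)$, inequality (2.5) yields

$$\operatorname{Re}F(-\rho)\ge\tfrac12(t-\|Z\tilde r\|^2)\ge c\tilde g(\rho),\qquad \operatorname{Re}F(-\rho)\ge\tfrac12(t-\|Z^*r\|^2)\ge cg(\rho).$$

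On the region $\rho/2<|w|<2\rho$, $|\arg w|>\beta_1$, we have $|\tilde a-F|\le2c_3E(\rho)$ and $|F-F(-\rho)|\le CE(\rho)$. For small $c_3$, it follows that $|\tilde a(-\rho)|\ge cE(\rho)$ and that $|\tilde a|\le C|\tilde a(-\rho)|$ throughout the region.

Apply Harnack's inequality to $\log(C|\tilde a(-\rho)|/|\tilde a|)$. It gives $|\tilde a|\ge cE(\rho)$ on the arc $|w|=\rho$, $|\arg w|\ge\beta$. Hence $|a|\le CE(\rho)$ on this arc, and (3.6) proves (b). □

We need the Carleman–Tsuji inequality [17, Chapter III]. Let $u\geq0$ be continuous and subharmonic in the plane, and let $B(\rho)=\max_{|w|=\rho}u$. Let $\theta(\rho)$ be the angular measure of $\{u>0\}$ on the circle $|w|=\rho$, with $\theta(\rho)=\infty$ if $u>0$ on the whole circle. If $B(\rho_1)>0$ and $4\rho_1\le\rho_2$, then, with an absolute constant,

$$B(\rho_1)\le C\,B(\rho_2)\exp\Big(-\int_{2\rho_1}^{\rho_2/2}\frac{\pi\,d\rho}{\rho\,\theta(\rho)}\Big).\tag{3.7}$$

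**Theorem 3.1.** Let $0\le\alpha<\pi/3$ and $0<\gamma<(1-3\alpha/\pi)/2$. There are $C,\varepsilon_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. If $A$ is sectorial with angle $\alpha$, $b\ne0$, and (3.1) holds with $0<\varepsilon\le\varepsilon_0$, then the GMRES paths of $(A,b)$ and $(\tilde A,b)$ satisfy

$$\|d(\tau)-\tilde d(\tau)\|_A\le C(\log1/\varepsilon)^{-\gamma}\,\|d(\tau)\|_A,\qquad0\le\tau\le1.\tag{3.8}$$

*Proof.* By continuity, it suffices to treat $0<\tau<1$. We first prove (3.3) under the normalization (3.4).

By Lemma 2.2 and $\langle b,r-\tilde r\rangle=0$,

$$h'(0)=-\langle Tv,r-\tilde r\rangle,\qquad\tilde h'(0)=\langle\tilde T\tilde v,r-\tilde r\rangle.$$

Since $\tilde v-v=r-\tilde r$, their sum has real part $K_1+O(\varepsilon N)\ge K_1/2$. By symmetry, assume $|h'(0)|\ge K_1/4$. We now fix $K_1=12K$. Cauchy's estimate gives $\max_{|w|=1}|h|\ge3K$.

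We claim that

$$\Lambda^q\le CL.\tag{3.9}$$

We may assume $\Lambda\ge4$. Apply (3.7) to $u=\log^+(|h|/K)$. Lemma 3.1 gives $B(\Lambda)\le CL$, so

$$\int_2^{\Lambda/2}\frac{\pi\,d\rho}{\rho\,\theta(\rho)}\le\log L+C.\tag{3.10}$$

Let $\rho_*$ be the least $\rho\ge1$ with $V(2\rho)\ge c_3E(\rho)$, and put $\rho_*=\infty$ if there is none. By Lemma 3.2(b) and $\beta\le\pi/3$,

$$\pi/\theta(\rho)\ge\pi/(2\beta)\ge2q\qquad\text{for }1\le\rho<\min(\rho_*,\Lambda).\tag{3.11}$$

Put $C_*=\max(2,12K/c_3)$. If $4C_*\rho_*>\Lambda$, then (3.10) and (3.11) already give (3.9).

Suppose that $4C_*\rho_*\le\Lambda$. By the Schwarz lemma, $V(\rho)/\rho$ is nondecreasing, so

$$\max_{|w|=C_*\rho_*}|\tilde h|\ge\tfrac12V(C_*\rho_*)\ge3KE(\rho_*).$$

Apply (3.7) to $\tilde u=\log^+\big(|\tilde h|/(KE(\rho_*))\big)$. Since $E(\rho_*)\ge L^{-2}$, we obtain

$$\int_{2C_*\rho_*}^{\Lambda/2}\frac{\pi\,d\rho}{\rho\,\tilde\theta(\rho)}\le\log L+C.\tag{3.12}$$

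Let $\rho_*\le\rho\le\Lambda$. By Lemma 3.2(a), the sets $\{u>0\}$ and $\{\tilde u>0\}$ can meet on the circle $|w|=\rho$ only where $|\arg w|<\beta$. If one of them fills the circle, the other has measure at most $2\beta$. Otherwise $\theta+\tilde\theta\le2\pi+2\beta$. In both cases

$$\pi/\theta+\pi/\tilde\theta\ge2q.$$

Add (3.10) and (3.12), use (3.11), and omit the interval $[\rho_*,2C_*\rho_*]$, whose logarithmic length is bounded. The result is $2q\log\Lambda\le2\log L+C$, which is (3.9).

By the definition of $\Lambda$, (3.9) gives $\mu\le CL^{1/q-1/p}=CL^{-2\gamma}$. Since $|r-\tilde r|^2/N=K_1\mu/c_1$, this proves (3.3).

For large $L$, (3.3) implies $|\tilde v|\le2|v|$. Finally, $d-\tilde d=T(\tilde r-r)+(T-\tilde T)\tilde v$, so (3.2) gives

$$\|d-\tilde d\|_A\le|r-\tilde r|+C\varepsilon|\tilde v|\le CL^{-\gamma}\|d\|_A.\qquad\square$$

**Corollary 3.1.** Let $\alpha$, $\gamma$, $A$ and $b$ be as in Theorem 3.1, and let

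$$\kappa\|A-\tilde A\|\le\varepsilon\|A\|,\qquad\kappa\|b-\tilde b\|\le\varepsilon\|b\|.$$

Then, after a change of $C$ and $\varepsilon_0$, (3.8) holds for the paths of $(A,b)$ and $(\tilde A,\tilde b)$ whenever $0<\varepsilon\le\varepsilon_0$.

*Proof.* Write $\tilde b=\nu Wb$, with $\nu>0$, $W$ unitary and $|\nu-1|+\|W-I\|\le C\varepsilon/\kappa$. The path of $(\tilde A,\tilde b)$ is the image under $W$ of the path of $(\hat A,b)$, where $\hat A=W^*\tilde AW/\nu$. The parameter $\tau$ is preserved.

By (2.1), $H\ge\cos^2\alpha\,\|A^{-1}\|^{-1}I$. Hence $\hat A$ satisfies (3.1) with $C\varepsilon$ in place of $\varepsilon$, and $\|(W-I)x\|_A\le C\varepsilon\|x\|_A$. The assertion now follows from Theorem 3.1. □

The corollary covers inexact Jacobian products, such as finite differences. Suppose that the Arnoldi process orthogonalizes exactly but receives $Av_j+f_j$ in place of $Av_j$, for $1\le j\le k$. It is then the exact process for $A+\sum f_jv_j^*$ (see [15]). So (3.8) applies to the $k$ computed segments, provided that $\varepsilon=\kappa(\sum\|f_j\|^2)^{1/2}/\|A\|$ is at most $\varepsilon_0$.

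## 4. PROBLEMS WITH DISTANT PATHS

Let $0<\alpha<\pi/2$, $\gamma\ge0$ and $\gamma>(1-3\alpha/\pi)/2$. The letters $\alpha_1,p,\Lambda,\mu,a$ now receive new values. Choose $\alpha_1\in(0,\alpha)$ and $a,s,p\in(0,1)$ with

$$s>\frac{\pi}{\pi+\alpha_1},\qquad p<\frac{\pi}{2\pi-2\alpha_1},\qquad(1+a)\max\Big(0,\frac1p-\frac1s\Big)\le2\gamma.\tag{4.1}$$

This is possible with $\alpha_1$ near $\alpha$, with $s$ and $p$ near their bounds, and with $a$ small. For a large integer $L$, put

$$\Lambda=L^{1/s},\qquad\mu=\mu_0\min(1,L^{1/s-1/p}),\qquad D=\{\mu\le|w|\le4\Lambda,\ |\arg w|\le\alpha_1\}.$$

Let $X=\partial D\cup\{|w|\le\frac12\}\cup\{|\arg w|\ge\alpha_1\}$, and write $F^\sharp(w)=\overline{F(\bar w)}$. Constants in this section do not depend on $L$. The following lemma is proved in the Appendix.

**Lemma 4.1.** There are small constants $\mu_0,\eta>0$ with the following property. For all large $L$ there exist polynomials $P,f$ and a function $\varphi$, analytic on $\partial D$ and outside $D$, such that $P(0)=\varphi(0)=1$, $\varphi(\infty)=0$, and all zeros of $P$ lie in the interior of $D$. Moreover:

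(a) $(1+|\varphi|)/|P|\le C\exp(-c|w/\mu|^p)$ on $\partial D$.

(b) The functions $\varphi$ and $\Phi=\varphi^\sharp P/P^\sharp$ extend analytically to $|w|\le\frac12$, and $c(1+|w|)^{-C}\le|\Phi|\le C/(1+|w|)$ on $X$.

(c) $|\varphi-f|\le C/(1+|w|)$ on $\Gamma=\partial D\cap\{|w|\le\eta\Lambda/2\}$ and on $|w|\le\frac12$. On $\partial D\setminus\Gamma$ we have $|(\varphi-f)/P|\le e^{-2L}$.

(d) $|\varphi(\rho e^{i\alpha})|\ge c\exp(c\rho^s)$ for $2\le\rho\le\eta\Lambda$.

**Theorem 4.1.** Let $0<\alpha<\pi/2$, $\gamma\ge0$ and $\gamma>(1-3\alpha/\pi)/2$. There are $c,C>0$ such that, for every large integer $L$, there exist a complex matrix $A$, sectorial with angle $\alpha$, and vectors $b,\tilde b$ with

$$\kappa\le L^C,\qquad\kappa\|b-\tilde b\|\le e^{-L}\|b\|,$$

for which a nonzero vertex $d_k$ of the path of $(A,b)$ satisfies

$$\|d_k-\tilde d\|_A\ge cL^{-\gamma}\|d_k\|_A\tag{4.2}$$

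for every point $\tilde d$ of the path of $(A,\tilde b)$. If $\alpha>\pi/3$, then $\gamma=0$ is allowed, and in that case (4.2) also holds in the Euclidean norm.

*Proof.* **The model.** Give $\partial D$ the measure $(1+|w|^{-1-a})|dw|$. Let $\mathcal H$ be the quotient of the resulting $L^2$ space by the closure of the polynomials. By Runge's theorem, functions analytic near $D$ represent zero.

Multiplication by $w$ induces an operator $\mathcal A$ on $\mathcal H\oplus\mathcal H$. It is a compression of a normal operator with spectrum $\partial D$, so its numerical range lies in the convex hull of $D$.

Let $k=\deg P$. Put $\psi=\varphi$ on $\Gamma$ and $\psi=f$ on $\partial D\setminus\Gamma$, and define

$$b_0=(\varphi^\sharp/P^\sharp,\ \psi/P),\qquad\tilde b_0=(\psi^\sharp/P^\sharp,\ \varphi/P).$$

By Lemma 4.1(a) and (c),

$$\|b_0\|^2\le C\mu^{-a},\qquad\|\mathcal Ab_0\|^2\le C\mu^{2-a},\qquad\|b_0-\tilde b_0\|\le C\Lambda^{1/2}e^{-2L}.\tag{4.3}$$

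The vector $z=P(\mathcal A)b_0$ is represented by $(\Phi,\psi-f)$. From each coordinate, subtract a function $(c'+c''w)/(1+w)^2$ with the same value and derivative at $0$. By (b) and (c), the new representatives are $O(\min(|w|^2,1/|w|))$. Dividing them by $w$, we find $u$ with

$$z=\mathcal Au,\qquad\|z\|+\|u\|\le C.\tag{4.4}$$

The antiunitary involution $(F_1,F_2)\mapsto(F_2^\sharp,F_1^\sharp)$ commutes with $\mathcal A$ and exchanges $b_0$ and $\tilde b_0$. Let $A_0$ be the compression of $\mathcal A$ to the span of $u,b_0,\mathcal Ab_0,\dots,\mathcal A^kb_0$ and their images under this involution. This finite matrix is sectorial with angle $\alpha_1$ and satisfies $A_0u=z$. Polynomials of degree at most $k$ in $A_0$ and in $\mathcal A$ agree on $b_0$ and $\tilde b_0$.

Let $\lambda=\rho e^{i\alpha}$ with $\rho\ge2$, and let $0<y\le\rho^{-1/2}$. Both $\rho$ and $y$ will be chosen independently of $L$. Until then, only constants written $C_\rho$ depend on $\rho$, and none depends on $y$. Define

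$$A=A_0\oplus\operatorname{diag}(\lambda,\bar\lambda),\qquad b=\Big(b_0,\frac y{P(\lambda)},\frac y{P^\sharp(\bar\lambda)}\Big),\qquad\tilde b=\Big(\tilde b_0,\frac y{P(\lambda)},\frac y{P^\sharp(\bar\lambda)}\Big).$$

Then $A$ is sectorial with angle $\alpha$, $\|A^{-1}\|\le C/\mu$ and $\|A\|\le C\Lambda$. The involution extends by conjugating and exchanging the last two coordinates. Hence the two problems have the same value $t_k=\|r_k\|^2=\|\tilde r_k\|^2$.

By (a) and the maximum principle, $|1/P(\lambda)|\le C$. Thus (4.3) gives

$$\|b\|^2\le C\mu^{-a},\qquad\|b\|_A\le C.\tag{4.5}$$

By (b) and (d), the last two coordinates of $P(A)b$ are $y$ and $O(y)$. Therefore $t_k\le\|P(A)b\|^2\le C$.

**Values of polynomials.** Let $w=0$ or $|\arg w|\ge(\alpha+\alpha_1)/2$. Then $|\zeta-w|\ge c|\zeta|$ on $\partial D$, so the Cauchy integral over $\partial D$ at $w$ is a functional of norm at most $C$ on $\mathcal H$.

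Let $\Pi$ be a polynomial of degree at most $k$. The first coordinate of $\Pi(\mathcal A)b_0$ is $\Pi\Phi/P$, and the second coordinate of $\Pi(\mathcal A)\tilde b_0$ is $\Pi\varphi/P$. Both are analytic outside $D$ and vanish at infinity. Cauchy's formula gives

$$|(\Pi\Phi/P)(w)|\le C\|\Pi(A)b\|,\qquad|(\Pi\varphi/P)(w)|\le C\|\Pi(A)\tilde b\|.\tag{4.6}$$

Taking $w=0$ shows that $t_k\ge c$, and hence $\|b\|\ge c$. With (4.3), the asserted bounds on $\kappa$ and $b-\tilde b$ follow.

**The $\lambda$-coordinate of $r_k$.** Write $r_k=R(A)b$ and $Q=R/P$, and let $x$ be the $A_0$-block of $r_k$. By (4.6) and (b), $|Q|\le C_\rho$ in fixed neighbourhoods of $\lambda$ and $\bar\lambda$.

The polynomial

$$\Pi(w)=wP(w)\,\frac{Q(\lambda)-Q(w)}{w-\lambda}$$

has degree at most $k$ and vanishes at $0$. Hence $\langle\Pi(A)b,r_k\rangle=0$. The last two coordinates contribute at most $C_\rho y^2$ to this product. With $S_0=(I-\lambda A_0^{-1})^{-1}$, we obtain

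$$|Q(\lambda)\langle S_0z,x\rangle-\langle S_0x,x\rangle|\le C_\rho y^2.\tag{4.7}$$

Since $\langle P(A)b,r_k\rangle=t_k\geq c$, we have $|\langle z,x\rangle|\ge c$ for small $y$. In the norms belonging to $A_0$, (4.4) gives $\|z\|^2+\rho|z|^2\le C\rho$. By duality, $[x]_\rho^2\ge c/\rho$.

Lemma 2.1 now gives $|\langle S_0x,x\rangle|\ge c/\rho$ and $|\langle S_0z,x\rangle|\le C$. If $y$ is small enough in terms of $\rho$, then (4.7) shows that the $\lambda$-coordinate of $r_k$ satisfies

$$|(r_k)_\lambda|=y|Q(\lambda)|\ge cy/\rho.\tag{4.8}$$

**Separation.** Let $\tilde d$ be any point of the second path, with residual $\tilde r$ and parameter $\tilde t$. Put $\delta=\|d_k-\tilde d\|_A$ and suppose $\delta\le1$. We have $r_k-\tilde r=b-\tilde b+A(\tilde d-d_k)$. By (2.1), (4.3) and (4.5), as $L\to\infty$,

$$|t_k-\tilde t|\le C\delta+o(1),\qquad|(r_k-\tilde r)_\lambda|\le C\rho^{1/2}\delta.$$

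Put $\hat r=\tilde r$ if $\tilde t\ge t_k$, and $\hat r=\tilde r_k$ otherwise. In both cases $\hat r=\Pi(A)\tilde b$ for some $\Pi$ of degree at most $k$, and $\|\hat r\|\le C$. By Pythagoras' theorem at the vertices and convexity between them, $\|\hat r-\tilde r\|^2\le|t_k-\tilde t|$.

By (4.6) and (d), $|\hat r_\lambda|\le Cy/|\varphi(\lambda)|\le Cy\exp(-c\rho^s)$. Fix $\rho$ so large that this is at most half the lower bound in (4.8), and then fix $y$. We get

$$\frac{cy}{2\rho}\le|(r_k-\hat r)_\lambda|\le C\rho^{1/2}\delta+(C\delta+o(1))^{1/2}.$$

Hence $\|d_k-\tilde d\|_A\ge\delta_0$, with $\delta_0>0$ independent of $L$ and $\tilde d$. In particular, $d_k\neq0$. On the other hand, (4.1) and (4.5) give

$$\|d_k\|_A^2\le\|A^{-1}\|\,\|b\|^2\le C\mu^{-1-a}\le CL^{2\gamma}.$$

This proves (4.2).

If $\gamma=0$, then $\mu=\mu_0$, so $\|d_k\|\le C$. Also $\delta_0^2\le\|A(d_k-\tilde d)\|\,\|d_k-\tilde d\|\le C\|d_k-\tilde d\|$. This proves the Euclidean statement. □

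## APPENDIX

We prove Lemma 4.1. The polynomial $f$ is obtained by the contour construction familiar from Mittag-Leffler functions [7]. We use the formula

$$\int_0^\infty\log(1+zx^{-1/s})\,dx=\frac{\pi z^s}{\sin\pi s},\qquad0<s<1,\quad|\arg z|<\pi.\tag{A.1}$$

Until its final choice, $\mu_0\le\frac14$ is arbitrary, and the constants do not depend on it.

**The functions.** Put $\sigma=\alpha_1/2$ and $\ell=\lfloor(\Lambda/2\mu)^p\rfloor$. With a constant integer $m\ge1$, define

$$P_0(w)=\prod_{j=1}^{\ell}\Big(1-\frac{w}{2\mu j^{1/p}}\Big),\qquad P_1(w)=\prod_{j=1}^{L-1}\Big(1-\frac{we^{i\sigma}}{j^{1/s}}\Big),\qquad P=P_0P_1,$$

$$U(z)=\int_1^L\log(1+zx^{-1/s})\,dx,\qquad\varphi(w)=\frac{\exp\big(U(-we^{i\sigma})-U(-we^{-i\sigma})\big)}{(1-w)^m}.$$

Since $L-1$ is an integer, $\exp U$ is analytic and nonzero off $[-\Lambda,-1]$, and behaves like a multiple of $z^{L-1}$ at infinity. As $P/P^\sharp=P_1/P_1^\sharp$, all the assertions about analyticity, zeros and normalization hold.

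For $w\in X$, $z=-we^{\pm i\sigma}$ and $1\le\xi\le\Lambda$, we have $|z+\xi|\ge c(|z|+\xi)$. So the variation of $\log|1+z/\xi|$ over $[1,\Lambda]$ is $O(\log(2+|w|))$. Comparing the sum with the integral gives

$$\log|P_1(w)|=\operatorname{Re}U(-we^{i\sigma})+O(\log(2+|w|)).$$

This proves (b) when $m$ is large enough. The same lower bound gives $\big|\log|1+z/\xi|\big|\le C\log(1+|z|/\xi)$. By (A.1),

$$|\varphi|+1/|P_1|\le C\exp(C|w|^s)\qquad\text{on }X.\tag{A.2}$$

**Continuation of $\varphi$.** Let $2\le|z|\le\Lambda/2$. The part of (A.1) over $[0,1]$ is $\log z+O(1)$, and the part over $[L,\infty)$ is $O(|z|\Lambda^{s-1})$. Both continue analytically in $\arg z$. Thus $\varphi(\rho e^{i\vartheta})$ continues from $\alpha_1\le\vartheta\le2\pi-\alpha_1$ to $-\pi\le\vartheta\le2\pi$, for $2\le\rho\le\Lambda/2$, and

$$\log|\varphi(\rho e^{i\vartheta})|=\frac{2\pi\sin s\sigma}{\sin\pi s}\,\rho^s\sin\big(s(\pi-\vartheta)\big)+O(\log\rho)+O(\rho\Lambda^{s-1}).\tag{A.3}$$

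By (4.1), we can choose $\alpha_2\in(0,\alpha_1)$ with $s(\pi+\alpha_2)>\pi$. The main term in (A.3) is positive at $\vartheta=\alpha$. It is negative at $\vartheta=-\alpha_2$, $3\pi/2$ and $2\pi-\alpha_1$. Fix $\eta<\frac12$ so small that, on these four rays and for $\rho\le\eta\Lambda$, the last error is at most half the main term in absolute value. This proves (d), and it gives $|\varphi|\le C\exp(-c\rho^s)$ on the other three rays.

**The polynomial $f$.** Consider the continued branch on

$$\Sigma=\{2<\rho<\eta\Lambda,\ -\alpha_2<\vartheta<3\pi/2\}.$$

Let $f_0$ be its Cauchy integral over the outer arc of $\Sigma$. Then $f_0$ is analytic in $|w|<\eta\Lambda$, and $|f_0|\le e^{CL}$ in $|w|\le3\eta\Lambda/4$.

The integral of $|\varphi|$ over the rest of $\partial\Sigma$ is bounded. By Cauchy's formula, for $3\le|w|\le\eta\Lambda/2$,

$$f_0=\varphi+O(1/|w|)\ \text{ if }\arg w=\alpha_1,\qquad f_0=O(1/|w|)\ \text{ if }\arg w=-\alpha_1.$$

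On the second ray, the original branch of $\varphi$ is also $O(1/|w|)$. Repeating the argument with inner radius $4$ shows that $f_0$ is bounded on $|w|\le3$.

Let $f$ be a Taylor polynomial of $f_0$, of degree $O(L)$, with $|f-f_0|\le e^{-L}$ on $|w|\le\eta\Lambda/2$. The first part of (c) follows. By Cauchy's estimates,

$$|f|\le e^{CL}\qquad\text{on }|w|\le4\Lambda.\tag{A.4}$$

**The size of $P$.** On the rays of $\partial D$, comparison with an integral gives

$$\log|P_0(w)|=|w/2\mu|^p\,I\big((\ell+1)|2\mu/w|^p\big)+O(\log(2+|w/\mu|)),$$

where $I(\xi)=\int_0^\xi\log|1-e^{i\alpha_1}x^{-1/p}|\,dx$. The argument of $I$ is at least $\frac14$. The integrand is first positive and then negative. By (A.1) and (4.1),

$$I(\infty)=\frac{\pi\cos\big(p(\pi-\alpha_1)\big)}{\sin\pi p}>0.$$

Hence $I\ge c$ on $[\frac14,\infty)$. On the outer arc of $\partial D$, each factor of $P_0$ has modulus at least $3$. On the inner arc, $|P_0|\ge\prod_{j\geq1}(1-\frac12j^{-1/p})>0$. Therefore

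$$|P_0|\ge c\exp(c|w/\mu|^p)\qquad\text{on }\partial D.$$

The definition of $\mu$ gives $|w|^s\le C\mu_0^{\min(s,p)}|w/\mu|^p$ on $D$, and $(\Lambda/\mu)^p\ge\mu_0^{-p}L$. For small $\mu_0$, the first inequality and (A.2) prove (a). The second inequality, together with (a) and (A.4), bounds $|(\varphi-f)/P|$ on $\partial D\setminus\Gamma$ by $\exp(CL-c\mu_0^{-p}L)$. Decreasing $\mu_0$ once more proves the second part of (c). □
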